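# Invariant Balls and the Singthong–Suantai Iteration for a Finite Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong convergence theorem of Singthong and Suantai for finitely many nonexpansive mappings with a common fixed point in a real Hilbert space. All sufficiently late steps of their iteration are contractions and preserve any prescribed ball about the solution, and convergence follows at once. The proof needs no preliminary estimate on the iterates and no lemma on recursive inequalities. We keep the original assumptions on the operators. Of the control sequences we require that the step sizes tend to zero and have infinite sum, that the Mann weights stay away from 1, and that the weights of the $K$-mapping stay away from 0 and 1.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $T:C\to C$ is *nonexpansive* when it is 1-Lipschitz, and $F(T)$ stands for its fixed point set. We fix nonexpansive mappings $T_1,\dots,T_N:C\to C$ and write $F=\bigcap_{i=1}^N F(T_i)$. An *$\alpha$-contraction* is an $\alpha$-Lipschitz mapping with $0<\alpha<1$. We say that a bounded linear operator $A:H\to H$ is *strongly positive* with coefficient $\overline\gamma>0$ when

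$$\langle Ax,x\rangle\ge\overline\gamma\|x\|^2,\quad x\in H. \tag{1.1}$$

The averaging process of Mann [1], from 1953, need not converge in norm. In 2005, Kim and Xu [2] obtained norm convergence by following each Mann step with an anchoring step of Halpern's type [3]:

$$y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{1.2}$$

In 2006, Marino and Xu [4] studied an anchoring step built from a contraction $f$ and a strongly positive operator $A$. In 2007, Shang et al. [5] combined the two constructions for a finite family of mappings.

In 2009, Kangtunyakarn and Suantai [6] associated with weights $\gamma_{n,i}\in[0,1]$ the *$K$-mapping* $K_n=U_{n,N}$, where

$$U_{n,0}=I,\qquad U_{n,i}=\gamma_{n,i}T_iU_{n,i-1}+(1-\gamma_{n,i})U_{n,i-1},\quad i=1,\dots,N. \tag{1.3}$$

In 2010, Singthong and Suantai [7] considered, for $x_0\in C$, the process

$$\begin{aligned} y_n&=\beta_nx_n+(1-\beta_n)K_nx_n,\\ x_{n+1}&=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big). \end{aligned} \tag{1.4}$$

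Their main theorem is Theorem 2.1 below under the further assumptions $\beta_n\in(0,1)$ and

$$\liminf_{n\to\infty}\beta_n>0,\qquad \sum_n\Big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+\sum_{i=1}^N|\gamma_{n+1,i}-\gamma_{n,i}|\Big)<\infty. \tag{1.5}$$

They bound the iterates, prove that $x_{n+1}-x_n\to0$, pass to a limiting $K$-mapping, and compare $x_n$ with an implicit path whose convergence is taken from [4]. Xu's lemma on recursive inequalities [8] is applied twice.

The shortest earlier route to such theorems that we know rests on a lemma of Maingé [9] from 2008; see Aoyama and Kohsaka [10] and Aoyama and Toyoda [11, Lemma 3.3]. One bounds the iterates, derives a recursive inequality for their distance to the solution, and separates two cases. Xu's lemma handles an eventually decreasing distance, and Maingé's choice of indices handles the other case. The lemmas of Saejung and Yotkaew [12] and of He and Yang [13] package this case analysis in one statement. In 2026, Barros et al. [14, Lemma 3.1 and Theorem 3.3] treated Halpern's iteration in Euclidean space with a related scalar lemma. It is proved by examining first the lower limit of a sequence and then its upward crossings of a fixed level.

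In this paper we study the mappings that generate (1.4), rather than the sequence itself. We show that every ball about the solution is eventually invariant under them. An orbit started at the solution at a late time therefore stays in the ball, and contractivity draws every other orbit towards it. This removes the boundedness step, the case distinction, and the lemmas of Xu and Maingé. Asymptotic regularity, the implicit path and the limiting $K$-mapping are not needed either.

We have not seen this invariance argument elsewhere, but its ingredients are known. The principle that an averaged mapping barely moves a point if it barely reduces its distance to a fixed point goes back to Bruck and Reich [15], and it also drives [10, 11]. Examining a step that leaves a ball is akin to the choice of indices in [9, 14]. Comparison of two orbits was used by Suzuki [16] and by Aoyama and Kimura [17] to reduce more general schemes to Halpern's. Finally, the method of [10, 11] also dispenses with summability conditions like those in (1.5), so our contribution is the proof rather than their removal.

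We take for granted Banach's contraction principle and basic Hilbert space theory [18]. Bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $D$ is nonexpansive, and for $x\in H$ and $y\in D$,

$$y=P_Dx\iff\langle x-y,p-y\rangle\le0\quad\text{for all }p\in D. \tag{1.6}$$

The following two lemmas are standard, and we prove both. The first contains Browder's demiclosedness principle (see [18]).

**Lemma 1.1.** *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup p$ and $Tu_n-u_n\to0$, then $p\in F(T)$.*

*Proof.* For $z\in C$, the function $h_z(x)=\|x-Tz\|^2-\|x-z\|^2$ is continuous and affine. A point $x\in C$ is fixed by $T$ if and only if $h_z(x)\le0$ for all $z\in C$ (for "if", take $z=x$). This gives the first assertion.

For the second, $p\in C$, the sequence $\{u_n\}$ is bounded, and $\|u_n-Tp\|\le\|u_n-Tu_n\|+\|u_n-p\|$. Hence $\|p-Tp\|^2=h_p(p)=\lim_n h_p(u_n)\le0$. □

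**Lemma 1.2.** *Let $\beta_n\in[0,1]$ and $\gamma_{n,i}\in[a,b]\subset(0,1)$. Then $S_n=\beta_nI+(1-\beta_n)K_n$ is a nonexpansive self-mapping of $C$ that fixes each point of $F$. For $z\in C$ and $q\in F$,*

$$a(1-b)(1-\beta_n)\sum_{i=1}^N\|(T_i-I)U_{n,i-1}z\|^2\le\|z-q\|^2-\|S_nz-q\|^2. \tag{1.7}$$

*Proof.* The stated properties of $S_n$ hold for $I,T_1,\dots,T_N$ and are preserved by compositions and convex combinations. With $u=U_{n,i-1}z$ and $\lambda=\gamma_{n,i}$, we have

$$\begin{aligned}\|U_{n,i}z-q\|^2&=\lambda\|T_iu-q\|^2+(1-\lambda)\|u-q\|^2-\lambda(1-\lambda)\|T_iu-u\|^2\\ &\le\|u-q\|^2-a(1-b)\|T_iu-u\|^2.\end{aligned}$$

Sum over $i$ and use $\|S_nz-q\|^2\le\beta_n\|z-q\|^2+(1-\beta_n)\|K_nz-q\|^2$. □

## 2. Main Result

We now prove [7, Theorem 2.1], without the assumptions (1.5).

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F=\bigcap_{i=1}^NF(T_i)\ne\emptyset$. Let $f:C\to C$ be an $\alpha$-contraction, let $A$ be a bounded linear operator satisfying (1.1), and let $0<\gamma<\overline\gamma/\alpha$. Suppose that $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, and*

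(C1) $\alpha_n\to0$;

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$;

(C3) $\limsup_{n\to\infty}\beta_n<1$;

(C4) $\gamma_{n,i}\in[a,b]$ *for all $n$ and $i$, where* $0<a\le b<1$.

*Then, for every $x_0\in C$, the sequence (1.4) converges strongly to the unique $q\in F$ such that*

$$\langle\gamma f(q)-Aq,\,p-q\rangle\le0,\quad p\in F. \tag{2.1}$$

*Proof.* With $S_n$ as in Lemma 1.2, define $G_n:C\to H$ by

$$G_nx=\alpha_n\gamma f(x)+(I-\alpha_nA)S_nx,$$

so that $x_{n+1}=P_CG_nx_n$.

First, we check that the $G_n$ are eventually contractions, and we locate $q$. For a unit vector $x$ and $t>0$,

$$\|x-tAx\|\le\tfrac12\big(1+\|x-tAx\|^2\big)\le1-t\overline\gamma+\tfrac12t^2\|A\|^2.$$

Put $\mu=(\overline\gamma-\gamma\alpha)/2>0$. By (C1), after discarding finitely many steps we may assume that $\alpha_n\|A\|^2\le2\mu$ and $\mu\alpha_n<1$ for all $n$. Then $G_n$ has Lipschitz constant at most $\alpha_n\gamma\alpha+1-\alpha_n\overline\gamma+\alpha_n\mu$, that is,

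$$\|G_nx-G_ny\|\le(1-\mu\alpha_n)\|x-y\|,\quad x,y\in C. \tag{2.2}$$

The set $F$ is closed and convex by Lemma 1.1, and on it $G_n=I+\alpha_n(\gamma f-A)$. By (1.6), the solutions of (2.1) are therefore the fixed points of the contraction $P_FG_0:F\to F$. So there is exactly one solution $q$. Writing $v=\gamma f(q)-Aq$, we have $G_nq=q+\alpha_nv$.

Next, fix $r>0$ and let $B=\{z\in C:\|z-q\|\le r\}$. We claim that there is an $m$ such that

$$P_CG_n(B)\subset B\quad\text{for all }n\ge m. \tag{2.3}$$

Suppose not. Since $P_C$ is nonexpansive and fixes $q$, for infinitely many $n$ there is a $z_n\in B$ such that $w_n=G_nz_n$ satisfies $\|w_n-q\|>r$. Until the claim is proved, let $n$ run through a subsequence of these indices along which $z_n$ converges weakly, say to $p$. By (2.2),

$$r^2-2\alpha_n\langle v,w_n-q\rangle<\|w_n-q-\alpha_nv\|^2=\|G_nz_n-G_nq\|^2\le(1-\mu\alpha_n)r^2,$$

and so

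$$\langle v,w_n-q\rangle>\tfrac12\mu r^2. \tag{2.4}$$

Both $z_n$ and $S_nz_n$ lie in the bounded set $B$, so (C1) gives

$$w_n-S_nz_n=\alpha_n\big(\gamma f(z_n)-AS_nz_n\big)\to0.$$

Since $\|S_nz_n-q\|\le\|z_n-q\|\le r<\|w_n-q\|$, the right side of (1.7) at $z=z_n$ tends to zero. By (C3),

$$(T_i-I)U_{n,i-1}z_n\to0,\quad i=1,\dots,N. \tag{2.5}$$

Now $U_{n,i}-U_{n,i-1}=\gamma_{n,i}(T_i-I)U_{n,i-1}$. Hence each $U_{n,i}z_n$, and therefore also $S_nz_n$ and $w_n$, differs from $z_n$ by a vector tending to zero. All these sequences thus converge weakly to $p$. Lemma 1.1 and (2.5) give $p\in F$, while (2.4) gives $\langle v,p-q\rangle\ge\mu r^2/2>0$. This contradicts (2.1) and proves (2.3).

Finally, start a second orbit at time $m$ by setting $x'_m=q$ and $x'_{n+1}=P_CG_nx'_n$. It stays in $B$ by (2.3). Thus (2.2) yields, for all $n\ge m$,

$$\|x_n-q\|\le r+\|x_n-x'_n\|\le r+\|x_m-q\|\prod_{k=m}^{n-1}(1-\mu\alpha_k). \tag{2.6}$$

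The product tends to zero by (C2). As $r>0$ was arbitrary, $x_n\to q$. □

The two corollaries in [7] follow, also without their conditions on successive differences.

**Corollary 2.2.** *Let $C$, $T_1,\dots,T_N$, $f$ and the control sequences be as in Theorem 2.1. For $x_0\in C$, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)K_nx_n\big) \tag{2.7}$$

*converges strongly to the unique $q\in F$ with $\langle f(q)-q,p-q\rangle\le0$ for all $p\in F$.*

*Proof.* Take $A=I$ and $\gamma=\overline\gamma=1$. The projection in (1.4) has no effect, because $C$ is convex. □

A single mapping and a constant contraction give the process of Kim and Xu [2] in Hilbert space.

**Corollary 2.3.** *Let $C$ be as in Theorem 2.1, let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $u,x_0\in C$. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy (C1)–(C3) and $\liminf_{n\to\infty}\beta_n>0$. Then the sequence (1.2) converges strongly to $P_{F(T)}u$.*

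*Proof.* Take $N=1$, $T_1=T$ and $\gamma_{n,1}=1-\beta_n$. Then (C4) holds and $K_n=\beta_nI+(1-\beta_n)T$. Apply Corollary 2.2 with $f\equiv u$ and with the weight $\beta_n$ in (2.7) replaced by $0$. The limit is $P_{F(T)}u$ by (1.6). □

*Remark 2.4.* Neither (1.1) nor the definition in [7] requires $A$ to be self-adjoint, and the proof above does not use self-adjointness. The bound $\|I-tA\|\le1-t\overline\gamma$ of [7, Lemma 1.4] can fail without it. If $J$ is the rotation of $\mathbb R^2$ through a right angle and $A=I+J$, then (1.1) holds with $\overline\gamma=1$, but $\|I-tA\|^2=(1-t)^2+t^2$. This is why we took $\mu$ smaller than $\overline\gamma-\gamma\alpha$.
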